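# Testing Non-Identifying Restrictions on All Sets: Limit Laws for Smooth Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** An incomplete structure is compatible with the data when one inequality holds for every set of outcomes, but the test of Galichon and Henry (2009) checks only orthants and their complements. We derive the null behaviour of the statistic that checks every set. We assume one smooth nondegenerate restriction in dimension $d\ge2$, smooth positive densities on compact supports, and a smooth invertible selection that is slack at the edge of the support. For $d=2$ the root-$n$ limit is a Gaussian supremum over the binding sets. For $d=3$ each binding set also contributes a deterministic surface term. For $d\ge4$ that term, of order $n^{-2/(d+1)}$, dominates whenever a nontrivial set binds.

JEL Classification: C12, C14, C52

## Introduction

Models with multiple equilibria, censoring or imperfect optimization often say only that a latent vector $U$, with known law $\nu$, lies in a set $\Gamma(Y)$ determined by the observed vector $Y$. Galichon and Henry (2009) show by mass transportation that such a structure is compatible with the law $P$ of $Y$ exactly when $P(A)\le\nu(\Gamma(A))$ for every measurable $A$. With $P_n$ the empirical law of an i.i.d. sample, the natural statistic is therefore
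$$D_n=\sup_A\,[P_n(A)-\nu(\Gamma(A))].$$
It is the smallest share of the sample that must be left out when observations are matched to latent values as the model allows.

Their test restricts the supremum to orthants and their complements, as Kolmogorov and Smirnov did. For a complete model with continuous outcomes some restriction is necessary, since taking $A$ to be the sample gives $D_n=1$. It is also harmless, since orthants determine a distribution. Neither reason survives when $\Gamma$ is many-to-many. The image of the sample then has positive mass, and the inequalities for orthants need not imply the others. So what happens if all sets are kept?

We answer this when $Y$ and $U$ have the same dimension $d\ge2$ and smooth positive densities on compact supports. The restriction is one smooth nondegenerate inequality, and $P$ can be generated by a smooth invertible selection that is slack at the edge of the support. Call a set *binding* if its inequality is an equality, and let $\mathbb G_n=\sqrt n(P_n-P)$. For $d=2$, $\sqrt nD_n$ behaves like the supremum of $\mathbb G_n$ over the binding sets. For $d\ge3$,
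$$D_n=\sup_{B\text{ binding}}\Big[n^{-1/2}\,\mathbb G_n(B)+\kappa_d\,n^{-2/(d+1)}\sigma(B)\Big]+o_P\big(n^{-2/(d+1)}\big).$$
Here $\sigma(B)$ is an explicit integral over the boundary of $B$, and $\kappa_d\in(0,\infty)$ depends only on $d$.

The second term arises because the boundary of a binding set can be wrinkled to capture individual observations. The main work is to show that only the finest wrinkles matter. This is delicate in dimension three, where a plain entropy bound loses a logarithm. In that dimension the two terms have the same order, and critical values that ignore the second one are invalid. In our example a nominal 5% test rejects a correct structure with limiting probability above 0.9999.

Section 1 describes the structures, their binding sets and the related literature. Section 2 gives the limit laws and their consequences for testing. The last section concludes, and proofs are in the appendix.

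## 1. Smooth incomplete structures

### 1.1 The framework

The supports $\mathcal Y$ and $\mathcal U$ of $P$ and $\nu$ are closures of bounded connected Lipschitz domains in $\mathbb R^d$, $d\ge2$. Smooth means $C^\infty$ on a neighbourhood. The supremum defining $D_n$ is attained at a subset of the sample.

**Assumption 1.** For a smooth function $g$, $\Gamma(y)=\{u\in\mathcal U:g(y,u)\le0\}$, and this set is the closure of $\{u\in\mathcal U:g(y,u)<0\}$. On $\{g=0\}$:

1. the determinant $J=\det\begin{pmatrix}0&\nabla_ug^\top\\ \nabla_yg&\nabla^2_{yu}g\end{pmatrix}$ does not vanish;
2. for each $u$, the map $y\mapsto\nabla_ug/|\nabla_ug|$ is one-to-one.

The numbered conditions are analogues of the nondegeneracy and twist conditions of mass transportation. They hold for the tolerance restriction $|u-y|\le s$ and for the productivity restriction $y\cdot u\ge1$.

**Assumption 2.** $P$ and $\nu$ have smooth positive densities $p$ and $q$ on their supports. Some smooth diffeomorphism $\psi:\mathcal Y\to\mathcal U$ carries $P$ to $\nu$ and satisfies $g(y,\psi(y))\le0$, with strict inequality on the boundary of $\mathcal Y$.

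**Remark 1.** Assumption 2 implies compatibility and is stronger than it. It concerns only the law $P$, so the data may in fact come from a different selection mechanism. It does not limit the number of binding sets or require the other sets to be well separated from them.

**Pilot example.** Jobs $Y$ and skills $U$ lie in the unit ball of $\mathbb R^d$, and $\nu$ is uniform. A worker can fill a job if $|U-Y|\le s$, so $g=(|u-y|^2-s^2)/2$ and $|J|=s^2$. This is a multivariate version of the Monte Carlo design of Galichon and Henry (2009). Define $P$ through $\psi(y)=y+\omega(|y|)\,y/|y|$, where $\omega$ is smooth, vanishes near 0 and 1, and satisfies $0\le\omega\le s$ and $\omega'>-1$. Both assumptions hold.

### 1.2 Binding sets

Let $\mathcal B_b$ be the class of closed $B\subseteq\mathcal Y$ with $P(B)=\nu(\Gamma(B))$. It contains the trivial sets $\varnothing$ and $\mathcal Y$. Interiors and boundaries of its members are taken relative to $\mathcal Y$.

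**Definition 1.** The surface term of a binding set is
$$\sigma(B)=\int_{\partial B}\Big(\frac{p^d\,|J|}{q}\Big)^{1/(d+1)}\frac{d\mathcal H^{d-1}(y)}{|\nabla_yg|},$$
where $\mathcal H^{d-1}$ is surface measure and all functions are evaluated at $y$ and $u=\psi(y)$.

**Proposition 1.** *Under Assumptions 1 and 2, the boundary of a nontrivial binding set is a smooth compact hypersurface in the interior of $\mathcal Y$, with outer normal $-\nabla_yg/|\nabla_yg|$. The class $\mathcal B_b$ is Donsker and is compact in the Hausdorff metric. The function $\sigma$ is continuous on it and positive on nontrivial sets.*

We write $\mathbb G$ for the Gaussian limit of $\mathbb G_n$ on $\mathcal B_b$.

**Pilot example continued.** The nontrivial binding sets are the balls $B_r=\{|y|\le r\}$ with $\omega(r)=s$, and $P(B_r)=(r+s)^d$. For $d=3$, $\sigma(B_r)=\sqrt{12\pi r(r+s)^3/s}$.

An orthant does not have a boundary of this kind. This matters for the statistic $T_n$ of Galichon and Henry, which is $\sqrt nD_n$ with the supremum restricted to the traces on $\mathcal Y$ of the sets $(-\infty,c]$ and their complements.

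**Proposition 2.** *Under Assumptions 1 and 2, $T_n\to0$ in probability. The same therefore holds under every contiguous sequence of alternatives.*

### 1.3 Related literature

The inequalities go back to Strassen (1965) and Artstein (1983). Galichon and Henry (2011) and Chesher and Rosen (2017) look for smaller classes of sets that imply them all, and Andrews and Shi (2017) test infinite families of inequalities under entropy conditions. Li and Henry (2026) give a transport-based test with finite-sample validity that allows continuous outcomes. Their theoretical results on power concern consistency.

The statistic $D_n$ is an empirical transport cost for the cost function $1\{u\notin\Gamma(y)\}$. The closest limit theorem is that of Hundrieser, Klatt, Staudt and Munk (2022), which gives a Gaussian supremum when the cost is continuous and its dual class is Donsker. Manole and Niles-Weed (2024) obtain the rate $n^{-2/d}$ for smooth costs in high dimension. Feng and Mordant (2026) study null fluctuations of the quadratic cost on the torus, and Kim and Kwon (2026) study central limit theorems for transport problems arising in adversarial learning. We know of no earlier null limit law for $D_n$ with multivariate continuous outcomes in which the surface term appears.

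Several ideas in the proofs are borrowed. The term $\sigma$ is a relative of the affine surface area that governs random polytopes (Bárány, 1992), and our parabolic rescaling is the one used there (Calka, Schreiber and Yukich, 2013). Defining a matching constant by subadditivity is classical (Barthe and Bordenave, 2013). Weighing noise against interface energy, scale by scale, comes from the random field Ising model (Fisher, Fröhlich and Spencer, 1984). Dembin, Elboim and Peled (2025) and Otto, Palmieri and Wagner (2025) study related Gaussian interfaces. Theorem 2 uses the Efron–Stein argument of del Barrio and Loubes (2019).

## 2. Test of internal consistency on all sets

### 2.1 Limit law of the statistic

The constant comes from a matching problem for a Poisson process $\Xi$ of unit intensity on $\mathbb R^{d-1}\times\mathbb R$. The *shadow* of a point is
$$\Pi(x,t)=\{(x',t'):t'\le t-|x'-x|^2/2\},$$
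and the shadow of a set is the union of the shadows of its points.

**Definition 2.** For a bounded region $W$, let $F(W)=\max_{S\subseteq\Xi\cap W}[\#S-\mathrm{vol}(\Pi(S)\cap W)]$. Put
$$\kappa(H)=\inf_{L>0}\frac{\mathbb EF([0,L]^{d-1}\times[0,H])}{L^{d-1}},\qquad\kappa_d=\sup_{H>0}\kappa(H).$$

**Theorem 1.** *We have $0<\kappa_d<\infty$ for $d\ge3$, and $\kappa_3\ge1/2$. Under Assumptions 1 and 2:*

1. *if $d=2$, then $\sqrt nD_n=\sup_{B\in\mathcal B_b}\mathbb G_n(B)+o_P(1)$;*
2. *if $d=3$, then $\sqrt nD_n=\sup_{B\in\mathcal B_b}[\mathbb G_n(B)+\kappa_3\sigma(B)]+o_P(1)$;*
3. *if $d\ge4$, then $n^{2/(d+1)}D_n\to\kappa_d\max_{B\in\mathcal B_b}\sigma(B)$ in probability.*

*In the first two cases $\sqrt nD_n$ converges in law to the same supremum with $\mathbb G$ in place of $\mathbb G_n$.*

Above dimension three, the surface term can also select the binding set that drives the fluctuations.

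**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, that $d\ge4$, and that $\sigma$ has a unique maximizer $B^*$ on $\mathcal B_b$. Then*
$$\sqrt n\,(D_n-\mathbb ED_n)\rightsquigarrow N\big(0,\,P(B^*)(1-P(B^*))\big).$$

**Remark 2.** This limit is normal even when a continuum of inequalities bind.

### 2.2 Size and power

Galichon and Henry calibrate $T_n$ by estimating the supremum of the empirical process over the binding sets of their class. The corresponding target for $D_n$ is the $1-\alpha$ quantile $c^\alpha$ of $\sup_{\mathcal B_b}\mathbb G$.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, that some nontrivial set binds, and that $0<\alpha<1/2$. Consider the test that rejects when $\sqrt nD_n>\hat c$.*

1. *Let $\hat c\to c^\alpha$ in probability. The rejection probability tends to $\alpha$ if $d=2$, has lower limit greater than $\alpha$ if $d=3$, and tends to 1 if $d\ge4$.*
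2. *Let $d\le3$, and let $\hat c$ be the $1-\alpha$ quantile of $\sqrt{n'}D_{n'}$ over all subsamples of size $n'$, where $n'\to\infty$ and $n'/n\to0$. The rejection probability tends to $\alpha$. It tends to 1 under every fixed law on $\mathcal Y$ that is incompatible with the structure.*
3. *Let $d\le3$, and let the data have density $(1+v/\sqrt n)p$ with $v$ bounded and $\int v\,dP=0$. The limit laws of Theorem 1 hold with $\mathbb G(B)+\int_Bv\,dP$ in place of $\mathbb G(B)$, and the limit of the subsampling critical value is unchanged.*

Thus in dimensions two and three $D_n$ detects root-$n$ violations under which $T_n$ tends to zero.

**Pilot example continued.** Take $d=3$ and $s=0.15$, and let $\omega(r)=s$ only at $r=1/2$. Then $\sigma(B_{1/2})>5.87$, while $\mathbb G(B_{1/2})$ has standard deviation below $0.447$. The surface term shifts the limit by more than 6.5 standard deviations. A test based on $c^{0.05}$ rejects this correct structure with limiting probability above 0.9999.

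## Conclusion

For the smooth structures considered here, the transport statistic can be used without restricting the class of sets. It converges at the parametric rate up to dimension three, where a universal surface term enters the limit law. Our results are pointwise in $P$ and require a smooth selection. We have no closed form for $\kappa_d$. For $d\ge4$, a test based on Theorem 2 would need $\mathbb ED_n$ to a precision that Theorem 1 does not supply.

## Appendix

### Additional definitions and tools

Put $m=d-1$ and $\ell=n^{-1/(d+1)}$, so that $n\ell^2=\ell^{-m}$. Positive constants $C,c$ depend only on the objects in Assumptions 1 and 2, unless indicated.

Let $h(y,z)=g(y,\psi(z))$ and
$$RA=\{z\in\mathcal Y:h(y,z)\le0\text{ for some }y\in A\}.$$
Define the relatively open set $R^\circ A$ in the same way with strict inequality. Then $\nu(\Gamma(A))=P(RA)$ and $A\subseteq RA\subseteq\overline{R^\circ A}$. Both gradients of $h$ are nonzero on $\{h=0\}$, because $J\ne0$. The set $RA\setminus R^\circ A$ is null: each of its points in the interior of $\mathcal Y$ is touched by a ball contained in $R^\circ A$, so is not a density point.

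A closed set $A$ is *saturated* if it contains every $y$ with $R\{y\}\subseteq RA$. Adding all such points leaves $RA$ unchanged and gives the closed set $\{y:h(y,\cdot)\ge0\text{ off }RA\}$. Hence $D_n$ is attained at a saturated set $\hat A_n$.

Entropy means the logarithm of the covering number. We use four standard facts.

**(T1)** Let $G$ be a function of the sample points in a set $\Omega$ that changes by at most 1 when a point is added or removed. Its Doob martingale has increments bounded by 2, with conditional variances at most $P(\Omega)$. By Freedman (1975),
$$\Pr(|G-\mathbb EG|>r)\le2\exp\{-cr^2/(nP(\Omega)+r)\}.$$
For at most $e^k$ such variables, with $k\ge1$ and $nP(\Omega)\le v$ for each, it follows that $\mathbb E\max|G-\mathbb EG|\le C(\sqrt{vk}+k)$.

**(T2)** For at most $e^k$ sets with $nP(\Omega)\le v$, the binomial moment generating function gives $\mathbb E\max nP_n(\Omega)\le(k+ve^\lambda)/\lambda$ for all $\lambda>0$.

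**(T3)** On $\Lambda=[0,1]^m$, uniformly bounded and uniformly Lipschitz convex functions have sup-norm entropy at most $C\epsilon^{-m/2}$ (Bronshtein, 1976). The unit ball of the Sobolev space $H^1(\Lambda)$ has $L^2$ entropy at most $C\epsilon^{-m}$ (Birman and Solomjak, 1967).

**(T4)** Let $f_j$ be the $L^2$ projection of $f\in H^1(\Lambda)$ on the functions that are affine on each dyadic cube of side $2^{-j}$. Then $\sum_{j\ge0}4^j\|f-f_j\|_2^2\le C\|\nabla f\|_2^2$ (compare Dorronsoro, 1985). To see this, subtract the mean, extend to $\mathbb R^m$ and split at frequency $2^j$. This gives $\|f-f_j\|_2\le\|f_{\rm high}\|_2+C4^{-j}\|\nabla^2f_{\rm low}\|_2$, and Plancherel's identity bounds the sum.

### Proofs of results in the main text

**Proof of Proposition 1.**

*Step 1: regularity.* If $B$ binds, the open set $R^\circ B\setminus B$ is null, hence empty. So $RB=B$ and $R^\circ B\subseteq\operatorname{int}B$.

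A point with $h(y,y)=0$ is an interior maximum of $y\mapsto h(y,y)$, so $\nabla_zh=-\nabla_yh$ there. Write $N(y)=\nabla_zh(y,y)/|\nabla_zh(y,y)|$. Every $y\in\partial B$ is such a point. Moreover, $B$ contains $\{h(y,\cdot)\le0\}$ and is disjoint from $\{h(\cdot,y)<0\}$. Thus $\partial B$ is touched from both sides by balls of a fixed radius, and it is a $C^{1,1}$ hypersurface with outer normal $N$. Since $N$ is smooth, so is $\partial B$.

If $z\in\operatorname{int}B$, then either $h(z,z)<0$ or $h(z+\epsilon N(z),z)<0$ for small $\epsilon>0$. Hence $R^\circ B=\operatorname{int}B$. We also have
$$y\in B,\quad z\in\partial B\cap R\{y\}\quad\Longrightarrow\quad y=z.\tag{1}$$
Indeed, $h(y,\cdot)$ is positive off $B$, so it vanishes at $z$ and its gradient there is a positive multiple of $N(z)$. The same is true of $h(z,\cdot)$, and the second condition of Assumption 1 gives $y=z$.

*Step 2: stability.* Let $B^\tau$ and $B^{-\tau}$ be the closed sets obtained by moving $\partial B$ a small distance $\tau$ outwards and inwards. Both equal $B$ if $B$ is trivial. Put
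$$\mathcal A(B,\tau)=\{A\text{ closed}:B^{-\tau}\subseteq A,\ RA\subseteq B^\tau\}.$$
Suppose that closed sets $A_k$ converge in the Hausdorff metric to a closed set $B$. The empty set is treated as an isolated point. Then $\min_{y\in A_k}h(y,\cdot)$ converges uniformly. So $RA_k$ eventually contains any compact subset of $R^\circ B$, and eventually avoids any compact set disjoint from $RB$. Two facts follow.

- **(S1)** If $\mu_k\to P$ weakly and $\liminf[\mu_k(A_k)-P(RA_k)]\ge0$, then $B$ binds. This is because $\limsup\mu_k(A_k)\le P(B)$ and $\liminf P(RA_k)\ge P(R^\circ B)=P(RB)$. In particular, $\mathcal B_b$ is compact.
- **(S2)** If $B$ binds and the $A_k$ are saturated, then eventually $A_k\in\mathcal A(B,\tau)$. This is because $R(B^{-\tau})$ is a compact subset of $R^\circ B$, by (1).

*Step 3: coordinates.* Cut $\partial B$ into finitely many small pieces, each a diffeomorphic image of $\Lambda$, with null overlaps. Such pieces exist because the simplices of a smooth triangulation can be divided into cubes. With $t$ the signed distance to $\partial B$, a collar of $\partial B$ becomes a union of *patches* $K=\Lambda\times[-\tau_0,\tau_0]$, in which $B=\{t\le0\}$. The coordinates $(x,t)$ extend slightly beyond $K$. Let $\tilde p$ be the density of $P$ in them.

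If the pieces and $\tau_0$ are small, the implicit function theorem gives a smooth $\rho$ such that, within a patch, $(x',t')\in R\{(x,t)\}$ if and only if $t'\le\rho(x,t,x')$. We have $\rho(x,t,x)\ge t$ and $\rho(x,0,x')\le0$. Taylor's formula therefore gives
$$\rho(x,t,x+w)=t+b(x,t)+V(x,t)\cdot w-\tfrac12w^\top M(x)w+O(|t||w|^2+|w|^3),\tag{2}$$
where $0\le b\le Ct^2$, $|V|+|\nabla_xV|\le C|t|$, $|\partial_tV|\le C$, and $M$ is positive semidefinite.

Take $x$ orthonormal at a given point of $\partial B$. Implicit differentiation gives $|\nabla_yg|\,M=\nabla^2_{x'x'}h$. Differentiating the identity $\nabla_{x'}h((x,0),(x,0))=0$ gives $\nabla^2_{x'x'}h=-\nabla^2_{xx'}h$. So the bordered determinant of $h$ has modulus $|\nabla_yg|^{d+1}\det M$. By the chain rule its modulus is also $|J||\det\nabla\psi|=|J|p/q$. Hence $M$ is uniformly positive definite, and
$$\sigma(B)=\sum_K\int_\Lambda\theta(x)\,dx,\qquad\theta(x)=\big(\tilde p(x,0)^m\det M(x)\big)^{1/(m+2)}.\tag{3}$$
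Here we used that $\theta(x)\,dx$ is invariant under reparametrization of $x$.

*Step 4: neighbouring binding sets.* Let $A\in\mathcal A(B,\tau)$ bind, with $\tau\le\tau_0/2$. By Step 1, each upward vertical line in a patch crosses $\partial A$ transversally and only outwards. So $A\cap K=\{t\le f(x)\}$ with $\nabla f=V(x,f)$. It follows that $P(A\triangle B)+|\sigma(A)-\sigma(B)|\le C\tau$. By Gronwall's inequality, two such graphs are equal or disjoint, and $\|f-f'\|_\infty\le C|f(0)-f'(0)|$.

Binding sets are saturated. By (S2), $\sigma$ is therefore continuous, and finitely many classes $\mathcal A(B,\tau_0/2)$ cover $\mathcal B_b$. Within each class, the traces of binding sets on a patch are nested. So $\mathcal B_b$ is Donsker. A nontrivial binding set has nonempty boundary because $\mathcal Y$ is connected, so its surface term is positive. ∎

Step 4 has two further consequences. First, the graphs $f$ have uniformly bounded derivatives of every order. Lifting the pieces to these graphs, we may bound the number of patches, $1/\tau_0$ and the constants in (2) uniformly in $B$. Second:

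- **(S3)** For small $\tau$ there are at most $\tau^{-C}$ binding sets $B_i$ such that every class $\mathcal A(B,\tau/2)$, $B\in\mathcal B_b$, is contained in some $\mathcal A(B_i,\tau)$.

**Proof of Proposition 2.** Let $A_k$ be traces of orthants or of their complements, with $P(RA_k)-P(A_k)\to0$. Their corners may be taken bounded. Along a subsequence, the sets are of one type, the corners converge, and $\overline{A_k}$ converges to a set $B$. Since $P(R\overline{A_k})=P(R^\circ A_k)$, (S1) shows that $B$ binds.

Now $\partial B$ lies in the boundary of the limiting orthant. That boundary is homeomorphic to $\mathbb R^{d-1}$, so it contains no nonempty compact $(d-1)$-manifold without boundary. Hence $B$ is trivial and $P(A_k)(1-P(A_k))\to0$.

Orthants form a Donsker class. So, with probability tending to one, only sets with $P(RA)-P(A)\le n^{-1/4}$ contribute to $T_n\ge0$. The variance of $\mathbb G_n(A)$ tends to zero uniformly over these sets, and asymptotic equicontinuity finishes the proof. ∎

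**Proof of Theorem 1.** The claims about $\kappa_d$ are in Lemmas 1 and 3 below. Put $r_n=\max(n^{-1/2},\ell^2)$, and let $\bar\kappa=\kappa_d$ for $d\ge3$ and $\bar\kappa=0$ for $d=2$. Since $\mathcal B_b$ is Donsker, it suffices to prove
$$D_n=\sup_{B\in\mathcal B_b}\big[(P_n-P)(B)+\bar\kappa\ell^2\sigma(B)\big]+o_P(r_n).\tag{4}$$
For $A\in\mathcal A(B,\tau)$, the sets $A$, $RA$ and $B$ agree outside the collar. So almost surely
$$P_n(A)-P(RA)=(P_n-P)(B)+\sum_KX_K(A),$$
where
$$X_K(A)=P_n(A\cap K)-P(RA\cap K)-(P_n-P)(B\cap K).$$

*Upper bound.* Fix $\varepsilon>0$ and a small $\tau$. Almost surely $P_n\to P$ weakly, and $D_n\ge0$. By (S1)–(S3), $\hat A_n$ eventually lies in one of the classes $\mathcal A(B_i,\tau)$.

For each $i$ and $K$, the variable $n\sup_{\mathcal A(B_i,\tau)}X_K$ satisfies (T1) with $P(\Omega)\le C\tau$. For large $n$ it is thus within $\varepsilon nr_n$ of its mean, except with probability $2e^{-c\varepsilon^2/\tau}<1/2$. Lemma 4 bounds its median. A union bound now shows that
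$$\sup_{\mathcal A(B_i,\tau)}X_K\le\bar\kappa\ell^2\int_\Lambda\theta+3\varepsilon r_n\quad\text{for all }i,K,\tag{5}$$
except with probability $C\tau^{-C}e^{-c\varepsilon^2/\tau}$. Sum over $K$ using (3), and let $n\to\infty$, $\tau\to0$ and $\varepsilon\to0$ in turn.

*Lower bound.* For $d=2$, use $D_n\ge\sup_{\mathcal B_b}(P_n-P)$. For $d\ge3$, Lemma 2 gives the lower bound in (4) with the supremum restricted to the $B_i$. Each binding $B$ has a $B_i$ with $P(B\triangle B_i)+|\sigma(B)-\sigma(B_i)|\le C\tau$. Let $\tau\to0$ and use asymptotic equicontinuity of $\mathbb G_n$. ∎

For a positive definite matrix $M$ and $\mu>0$, define $F_{M,\mu}$ as in Definition 2, with intensity $\mu$, volume multiplied by $\mu$, and $w^\top Mw$ in place of $|w|^2$. Write $\bar F_{M,\mu}(L,H)$ for its mean on $[0,L]^m\times[0,H]$, and put $\theta=(\mu^m\det M)^{1/(m+2)}$.

**Lemma 1.** *The function $\kappa(H)$ is nondecreasing, $\kappa_d>0$ and $\kappa_3\ge1/2$. Locally uniformly in $(M,\mu)$,*
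$$\theta\,\kappa(cH)L^m\le\bar F_{M,\mu}(L,H)\le\theta\,\kappa_dL^m+CHL^{m-1}.$$

*Proof.* To raise $H$, add a layer at the bottom and put all its points in $S$. The mean number of added points equals the added volume, so $\kappa(H)$ is nondecreasing. Taking $S$ to be all the points shows that $\mathbb EF(W)$ is at least the mean unshadowed volume. Hence
$$\kappa(H)\ge\int_0^H\exp\big(-\mathrm{vol}\{(w,t):|w|^2/2\le t\le r\}\big)\,dr>0.$$
For $m=2$ this volume is $\pi r^2$, so $\kappa_3\ge1/2$.

The functional $F$ is subadditive over disjoint regions, and $0\le F(W)\le\#(\Xi\cap W)$. Tile a large base with translates of a fixed parallelepiped. This shows that the mean per unit area converges to its infimum, and that the limit is the same for all shapes of parallelepiped. The map $(x,t)\mapsto(\chi M^{1/2}x,\chi^2t)$, with $\chi^{m+2}\sqrt{\det M}=\mu$, reduces $(M,\mu)$ to $(I,1)$ and multiplies base areas by $\theta$. Thus $\bar F_{M,\mu}(L,H)/L^m$ has infimum and limit $\theta\kappa(\chi^2H)$. This proves the lower bound.

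For the upper bound we may assume $\kappa_d<\infty$. Drop the subscripts, and take $W=[0,kL]^m\times[0,H]$. By the max-flow min-cut theorem, there is a plan $\pi$ that sends all but $F(W)$ of the mass of the points into their shadows in $W$, with density at most $\mu$. The unused capacity has mean $\bar F(kL,H)$. The sum of the heights of all points has mean $\mu\int_Wt$. Consequently
$$\mathbb E\int(t-t')\,d\pi\le H\bar F(kL,H).$$
Under $\pi$ we have $|x-x'|^2\le C(t-t')$. By the Cauchy–Schwarz inequality, $\mathbb E\int|x-x'|\,d\pi\le CH(kL)^m$ for large $k$.

Cut the base by a uniformly shifted grid of side $L$. It separates $x$ from $x'$ with probability at most $C|x-x'|/L$. Deleting separated pairs leaves a feasible plan in each of at least $(k-1)^m$ whole cells. Therefore
$$(k-1)^m\bar F(L,H)\le\bar F(kL,H)+CH(kL)^m/L.$$
Divide by $k^m$ and let $k\to\infty$. ∎

Below, *cells* $Q$ are dyadic cubes in $\Lambda$ of side $L\ell$, with centres $x_Q$. We write $M_Q=M(x_Q)$ and $p_Q=\tilde p(x_Q,0)$.

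**Lemma 2.** *Let $B$ bind, $\tau>0$ be small and $\kappa<\kappa_d$. With probability tending to one, some $A\in\mathcal A(B,\tau)$ has $\sum_KX_K(A)\ge\kappa\ell^2\sigma(B)$.*

*Proof.* We may assume that $B$ is nontrivial. Fix $H$ and $L_0\ge1$, and choose $L\in[L_0,2L_0)$ with $L\ell$ dyadic. Rescale $W_Q=Q\times(0,H\ell^2]$ by $(x,t)\mapsto((x-x_Q)/\ell,t/\ell^2)$. Let $G_Q$ be the functional $F_{M_Q,p_Q}$ evaluated on the rescaled sample points of $W_Q$, and let $S_Q$ be a maximizing subset. Take $A=B\cup\bigcup S_Q$, over all patches and cells.

By (1) and compactness, $R\{y\}\setminus B$ lies within distance $o(1)$ of $y$, uniformly as $y$ approaches $\partial B$. So (2) applies. For $y=(x,t)\in W_Q$, every $(x+w,t')\in R\{y\}\setminus B$ satisfies
$$|w|\le C\sqrt H\,\ell,\qquad0<t'\le t-\tfrac12w^\top M_Qw+o(\ell^2).$$
Hence $A\in\mathcal A(B,\tau)$ for large $n$. After rescaling, $RS_Q\setminus B$ is covered by the shadow of $S_Q$ in the box, a rim of volume $C(H)L^{m-1}$, and a set of volume $o(1)$. Since $RB=B$,
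$$n\sum_KX_K(A)\ge\sum_{K,Q}\big[G_Q-C(H)L^{m-1}-o(1)\big].$$

The rescaled sample in a box can be coupled with a Poisson process of intensity $p_Q$ so that the mean number of differing points is $o(1)$. Lemma 1 then gives $\mathbb EG_Q\ge\theta(x_Q)\kappa(cH)L^m-o(1)$. By (T1), $\sum G_Q$ is within $O_P(\ell^{-m/2})$ of its mean. Thus
$$\ell^{-2}\sum_KX_K(A)\ge\kappa(cH)\sigma(B)-C(H)/L_0-o_P(1).$$
Take $H$, and then $L_0$, large. ∎

For the upper bound, fix $B$, a patch $K$ and $\tau\le\tau_0/2$. For $f:\Lambda\to\mathbb R$ write
$$[f]=\{(x,t)\in K:t\le f(x)\},\qquad\Delta(f)=(P_n-P)([f])-(P_n-P)([0]).$$
Note that $P([f]\triangle[f'])\le C\|f-f'\|_1$.

Choose $\lambda_0$ such that $\rho(x,t,x+w)\ge t+V(x,t)\cdot w-\lambda_0|w|^2$. For $A\in\mathcal A(B,\tau)$ and $\lambda\in[\lambda_0,2\lambda_0]$, define
$$\phi_\lambda(x')=\max_{(x,t)\in A\cap K}\big[t+V(x,t)\cdot(x'-x)-\lambda|x'-x|^2\big],\qquad\delta(A)=\int_\Lambda(\phi_{\lambda_0}-\phi_{2\lambda_0}).$$
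Then $A\cap K\subseteq[\phi_\lambda]\subseteq RA$, and so
$$X_K(A)\le\Delta(\phi_{2\lambda_0})-c\,\delta(A).\tag{6}$$
Each $\phi_\lambda$ belongs to the class $\mathcal F$ of $C$-Lipschitz functions $f:\Lambda\to[-\tau,\tau]$ for which $f+2\lambda_0|x|^2$ is convex. By (T3), some family of $\exp(C\ell^{-m})$ functions contains, for each $f\in\mathcal F$, a function $f^\#$ with $f\le f^\#\le f+\ell^2$.

The penalty $\delta(A)$ controls a Dirichlet energy. Indeed, $\phi_\lambda(x')$ is Lipschitz in $(\lambda,x')$. At a point of differentiability, let $(x,t)$ attain the maximum and put $w=x'-x$. Then
$$\nabla\phi_\lambda=V(x,t)-2\lambda w,\qquad\partial_\lambda\phi_\lambda=-|w|^2,\qquad|\phi_\lambda(x')-t|\le C|w|.$$
Hence $|\nabla\phi_\lambda-V(\cdot,\phi_\lambda)|^2\le-C\partial_\lambda\phi_\lambda$. Integrating in $\lambda$ and $x'$, we find one of the $\phi_\lambda$, which we call $f_A$, such that
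$$\|\nabla f_A-V(\cdot,f_A)\|_2^2\le C_1\delta(A).$$
For $E\ge1$, let $\mathcal F_E=\{f\in\mathcal F:\|\nabla f-V(\cdot,f)\|_2^2\le C_1E\ell^2\}$.

**Lemma 3.** *Let $d\ge3$ and $n\ge n_0(\tau)$, and put $e(\epsilon)=\log(2+\tau/\epsilon)+(\sqrt E\,\ell/\epsilon)^m$. The constants below do not depend on $E$, $\beta$ or $\tau$.*

1. *The $L^2$ entropy of $\mathcal F_E$ at radius $\epsilon$ is at most $Ce(\epsilon)$.*
2. *Let $\beta\ge E$. Suppose that a class $\mathcal G$ has $L^2$ norms at most $2\tau$, log-cardinality at most $Ce(\beta\ell^2)$, and $L^2$ entropy at most $Ce(\epsilon)$ for all $\epsilon\ge\beta\ell^2$. Then*
$$\mathbb E\max_{\mathcal G}|\Delta|\le C\ell^2\big(\sqrt\tau+E^{m/4}\beta^{(1-m)/2}\big).$$
3. *With probability at least $1-C/\sqrt E$, every $A\in\mathcal A(B,\tau)$ with $X_K(A)>0$ satisfies $\delta(A)\le E\ell^2$ and $X_K(A)\le E\ell^2$.*

*Moreover, $\kappa_d<\infty$.*

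*Proof.* (1) Members of $\mathcal F_E$ satisfy $\|\nabla(f-f')\|_2\le C\|f-f'\|_2+C\sqrt E\,\ell$. By (T3), those within $2\epsilon$ of a given member have an $\epsilon$-net of log-cardinality at most $C(1+\sqrt E\,\ell/\epsilon)^m$. Iterate from radius $2\tau$.

(2) Chain through nets at dyadic radii $\epsilon$ from $\beta\ell^2$ to $2\tau$, ending at the zero function. By (T1), level $\epsilon$ costs at most $C(\sqrt{\epsilon e(\epsilon)/n}+e(\epsilon)/n)$. The logarithmic part of $e$ contributes $C(\sqrt{\tau/n}+(\log n)^2/n)\le C\sqrt\tau\,\ell^2$. Since $m\ge2$, the other part gives geometric series dominated by the finest level. With $z=E^{m/2}\beta^{1-m}\le1$, they contribute at most $C\ell^2(\sqrt z+z)$.

(3) Let $\delta(A)\le E\ell^2$ and $f=\phi_{2\lambda_0}$. Then $\Delta(f)\le\Delta(f^\#)+C\ell^2$. Since $\|f-f_A\|_1\le\delta(A)$, the function $f^\#$ is within $L^1$ distance $3E\ell^2$ of a point in an $E\ell^2$-net of $\mathcal F_E$. There are at most $\exp(C\ell^{-m})$ such pairs. Apply (T1) to the pairs, and part 2 with $\beta=E$ to the net. This gives
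$$\mathbb E\sup_{\delta(A)\le E\ell^2}\Delta(\phi_{2\lambda_0})_+\le C\sqrt E\,\ell^2.$$
By (6) and Markov's inequality, the probability that $X_K(A)>E\ell^2$ for some such $A$ is at most $C/\sqrt E$. Likewise, the probability that $X_K(A)>0$ for some $A$ with $2^jE<\delta(A)/\ell^2\le2^{j+1}E$ is at most $C/\sqrt{2^jE}$. Sum over $j\ge0$.

Finally, apply part 3 and Lemma 2 to a binding ball in the pilot example. Its surface term is positive, so $\kappa_d<\infty$. ∎

**Lemma 4.** *Given $\varepsilon>0$, the following holds for all sufficiently small $\tau$ and then all sufficiently large $n$, uniformly in $B$ and $K$:*
$$\Pr\Big(\sup_{\mathcal A(B,\tau)}X_K\le\bar\kappa\ell^2\int_\Lambda\theta+\varepsilon r_n\Big)\ge\frac12.$$

*Proof.* If $d=2$, the sets $[f]$, $f\in\mathcal F$, have $L^2(P)$ bracketing entropy at most $C/\epsilon$, by (T3). They differ from $[0]$ only within a set of mass $C\tau$. The bracketing maximal inequality (van der Vaart and Wellner, 1996, Theorem 2.14.2) gives
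$$\sqrt n\,\mathbb E\sup_{\mathcal F}|\Delta|\le C\int_0^{C\sqrt\tau}\epsilon^{-1/2}\,d\epsilon\le C\tau^{1/4},$$
and the claim follows from (6).

Let $d\ge3$. Fix $E$ so that the exceptional probability in Lemma 3 is at most $1/4$. It remains to treat sets with $f_A\in\mathcal F_E$. We shall choose, in this order, $\beta\ge E$ large, $\eta$ small, $L_0\ge\beta/\eta$ large, $\tau$ small and $n$ large. The constants $C$ do not depend on these choices.

*Step 1: a scale at which the graph is nearly affine.* Let $\mathcal L$ consist of the first $\lceil\eta^{-2}\rceil$ numbers $L\ge L_0$ for which $L\ell$ is a power of two. They are bounded by $L_1=2^{\lceil\eta^{-2}\rceil}L_0$.

For $f\in\mathcal F_E$ and a cell $Q$ of side $L\ell$, let $t_Q$ be the mean of $f$ on $Q$ and let $V_Q=V(x_Q,t_Q)$. On $Q$ we have $|V(x,f)-V_Q|\le C\tau L\ell+C|f-t_Q|$. Also $\|\nabla f\|_2\le C(\tau+\ell)$. Once $(\tau+\ell)L_1\le1$, Poincaré's inequality gives
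$$\sum_Q\int_Q|\nabla f-V_Q|^2\le C\ell^2.\tag{7}$$
Let $a_Lf$ be the projection of $f$ on the functions that are affine on each cell. Apply (T4), rescaled, to $f-V_Q\cdot x$ on each of the largest cells. This gives
$$\sum_{L\in\mathcal L}(L\ell)^{-2}\|f-a_Lf\|_2^2\le C\ell^2.$$
So $\mathcal F_E$ splits into classes $\mathcal F_{E,L}$, $L\in\mathcal L$, on which $\|f-a_Lf\|_2\le C\eta L\ell^2$. On $Q$,
$$a_Lf(x)=t_Q+(V_Q+\ell\xi_Q)\cdot(x-x_Q),$$
and by (7) the average of $|\xi_Q|^2$ over the cells is at most $C$.

*Step 2: windows.* Take an $\eta L\ell^2$-net inside $\mathcal F_{E,L}$. To $f\in\mathcal F_{E,L}$ associate the projection $a$ of its nearest net point. From now on $t_Q$, $V_Q$ and $\xi_Q$ refer to that point. Then $\|f-a\|_2\le C\eta L\ell^2$. For large $n$ there are at most $\exp\{C(\eta L\ell)^{-m}\}$ possible functions $a$. Put
$$H=\sqrt\eta\,L,\qquad a^\pm=a\pm H\ell^2,\qquad W_Q=\{x\in Q,\ a^-<t\le a^+\}.$$
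These windows lie in $K$ for large $n$. Let $G_Q$ be the maximum of $\#S-nP(RS\cap W_Q)$ over subsets $S$ of the sample in $W_Q$.

For $f=f_A$ we have $A\cap K\subseteq[f]\subseteq RA$. Splitting $K$ into the parts inside, below and above the windows gives
$$X_K(A)\le\frac1n\sum_QG_Q+\Delta(f\wedge a^-)+\Delta(f\vee a^+)-\Delta(a^+).\tag{8}$$

*Step 3: the last three terms.* Let $f^\circ$ be the point nearest to $f$ in a $\beta\ell^2$-net of $\mathcal F_E$. We claim that, for large $n$, the classes $\{f^\circ\wedge a^-\}$, $\{f^\circ\vee a^+\}$ and $\{a^+\}$ satisfy the hypotheses of part 2 of Lemma 3.

For fixed $L$, the functions $a$ have entropy at most $Ce(\epsilon)$. Above radius $C\eta L\ell^2$ this follows from their closeness to $\mathcal F_E$, and below it from their number. The union over $L$ costs nothing above radius $CL_1\ell^2$, since all $a^\pm$ are that close to $\mathcal F_E$. Below that radius, $e(\epsilon)\ge\log\#\mathcal L$ for large $n$. Maxima and minima are Lipschitz in $L^2$, and $\eta L\ge\beta$, so the claim follows. With $f^\circ$ in place of $f$, the three terms thus have expected maximum modulus at most
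$$C\ell^2\big(\sqrt\tau+\beta^{(1-m)/2}\big).\tag{9}$$

Replacing $f$ by $f^\circ$ changes their sum by at most $(P_n+P)(\Omega)$, where $\Omega$ is the set of points outside the windows with
$$\min(f^\circ,f^\#-\ell^2)\le t\le\max(f^\circ,f^\#).$$
The thickness of $\Omega$ has $L^2$ norm at most $C\beta\ell^2$. By Chebyshev's inequality, its projection on $\Lambda$ has measure at most $C(\eta L/H)^2=C\eta$. So $P(\Omega)\le C\beta\sqrt\eta\,\ell^2$. There are at most $\exp(C\ell^{-m})$ possible sets $\Omega$. By (T2),
$$\mathbb E\max\,(P_n+P)(\Omega)\le\frac{C\ell^2}{\log(1/(\beta\sqrt\eta))}.\tag{10}$$

*Step 4: the windows.* We claim that, for each fixed $a$,
$$\mathbb EG_Q\le\kappa_d\theta(x_Q)L^m+C(1+|\xi_Q|)HL^{m-1}+C(L_1)(\tau+\ell).\tag{11}$$
If $|\xi_Q|>L$, this follows from $\mathbb EG_Q\le nP(W_Q)\le CHL^m$.

Otherwise, rescale by $(x,t)\mapsto((x-x_Q)/\ell,(t-a(x))/\ell^2)$. The window becomes a box $W$ of side $L$ and height $2H$, on which $nP$ has density $p_Q+O(\tau+L\ell)$. On $W_Q$ we have $|V-V_Q|\le C(\tau+L\ell)L\ell$. Put $\gamma=CL^2(\tau+L\ell)$. By (2), in the new coordinates $R\{(x,t)\}$ contains every $(x+w,t')\in W$ with
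$$t'\le t-\xi_Q\cdot w-\tfrac12w^\top M_Qw-\gamma.$$
Completing the square shows that, within $W$, the set $RS$ contains the $M_Q$-shadow of $S$ translated by $-(M_Q^{-1}\xi_Q,\gamma)$. This translation reduces the volume inside $W$ by at most $C|\xi_Q|HL^{m-1}+\gamma L^m$. Coupling the sample with a Poisson process, as in Lemma 2, gives
$$\mathbb EG_Q\le\bar F_{M_Q,p_Q}(L,2H)+C|\xi_Q|HL^{m-1}+C(L_1)(\tau+\ell).$$
Lemma 1 now yields (11).

Summing (11) over the $(L\ell)^{-m}$ cells gives
$$\frac1n\sum_Q\mathbb EG_Q\le\ell^2\Big[\kappa_d\int_\Lambda\theta+C\sqrt\eta+C(L_1)(\tau+\ell)\Big].\tag{12}$$
For each $L$, apply (T1) to the sums $\sum_QG_Q$, with $v=CH\ell^{-m}$ and $k=C(\eta L\ell)^{-m}$. Summing the bounds over $L\in\mathcal L$ gives
$$\mathbb E\max_{L,a}\frac1n\Big|\sum_Q(G_Q-\mathbb EG_Q)\Big|\le C\ell^2\eta^{-m/2}L_0^{(1-m)/2}.\tag{13}$$

With the parameters chosen in the stated order, the errors in (9), (10), (12) and (13) total at most $\varepsilon\ell^2/4$. Markov's inequality and (8) complete the proof. ∎

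**Proof of Theorem 2.** By (4) and (5), with probability arbitrarily close to one, $\hat A_n$ lies in a class $\mathcal A(B_i,\tau)$ with $\sigma(B_i)\ge\sigma(B^*)-C\varepsilon$. Use compactness of $\mathcal B_b$, continuity of $\sigma$ and (S2), and let $\tau$ and $\varepsilon$ tend to zero. It follows that $\Pr(\hat A_n\in\mathcal A(B^*,\tau'))\to1$ for every small $\tau'>0$.

Let $Z=n(D_n-P_n(B^*))$. Let $Z'$ be the same quantity with $Y_1$ replaced by an independent copy $Y_1'$. Using $\hat A_n$ as a candidate for the second sample gives
$$Z-Z'\le1\{Y_1\in\hat A_n\triangle B^*\}+1\{Y_1'\in\hat A_n\triangle B^*\}.$$
By the Efron–Stein inequality, $\operatorname{Var}Z\le n\,\mathbb E(Z-Z')_+^2\le n(C\tau'+o(1))$. Hence $\operatorname{Var}Z=o(n)$, and $\sqrt n(D_n-\mathbb ED_n)=\mathbb G_n(B^*)+o_P(1)$. ∎

**Proof of Theorem 3.** For $\kappa\ge0$ put $\zeta_\kappa=\sup_{\mathcal B_b}[\mathbb G+\kappa\sigma]$, and let $B$ maximize $\sigma$. Then $B$ is nontrivial. The variable $\zeta_\kappa$ is a convex function of a Gaussian process and is unbounded above. By Ehrhard (1983), its distribution function composed with the normal quantile function is concave. The distribution function is therefore continuous and strictly increasing to the right of the left endpoint of its support.

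That endpoint is at most $\kappa\sigma(B)$, because zero lies in the support of $\mathbb G$. Also $\Pr(\zeta_\kappa\le\kappa\sigma(B))\le\Pr(\mathbb G(B)\le0)=1/2$. So the $1-\alpha$ quantile is a point of continuity and strict increase.

(1) The cases $d=2$ and $d\ge4$ now follow from Theorem 1. For $d=3$, since $\zeta_{\kappa_3}\ge\zeta_0$, it suffices to show that $\Pr(\zeta_0<c^\alpha<\zeta_{\kappa_3})>0$. For $c'>0$, the path
$$A\mapsto c'\,\frac{P(A\cap B)-P(A)P(B)}{P(B)(1-P(B))}$$
is a multiple of $\operatorname{Cov}(\mathbb G(\cdot),\mathbb G(B))$, so it lies in the support of $\mathbb G$. Its maximum is $c'$, attained at $B$. For $c'$ slightly below $c^\alpha$, it belongs to the open set of paths in question.

(2) For each $x$, the fraction of subsamples with $\sqrt{n'}D_{n'}\le x$ is a U-statistic with mean $\Pr(\sqrt{n'}D_{n'}\le x)$ and variance at most $n'/n$. So $\hat c$ converges in probability to the quantile of the limit law, as in Politis, Romano and Wolf (1999). Under an incompatible law, one violated inequality keeps $D_n$ bounded away from zero, while $\hat c\le\sqrt{n'}=o(\sqrt n)$.

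(3) These alternatives are contiguous, so the remainders in Theorem 1 and the limit of $\hat c$ are unaffected. By Le Cam's third lemma, $\mathbb G_n$ converges on $\mathcal B_b$ to $B\mapsto\mathbb G(B)+\int_Bv\,dP$. ∎
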